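# What Polynomial Time Can Transfer: A Sharp Threshold for Fairness and Accuracy under Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is fair and accurate on its training domains need not remain so once deployed. Both properties transfer if the classifier uses a representation whose distribution, given the label and the sensitive attribute, is the same in every domain. Existing efficient methods that provably find such a representation from few domains require the covariance between invariant and spurious features to stay fixed. We remove this requirement and determine what an efficient learner can achieve without it.

Suppose that $r$ linear features are invariant, that their covariance with the spurious features changes in $k$ directions, and that the sources match in mean and covariance on no larger representation. We give a polynomial-time algorithm that finds at least $r-k$ invariant features. Beating $\max(r-k,0)$ by $r^{\varepsilon}$ is NP-hard under randomized reductions, even for two Gaussian domains that determine all $r$ features. In a Gaussian model with a diffuse signal of strength $\Delta$, the best error that an efficient learner can guarantee under equalized odds is asymptotically $\Phi(-\Delta\sqrt{1-k/r})$, and it is $1/2$ once $k\ge r$. With unlimited computation, the error on the hard instances is $\Phi(-\Delta)$. Finally, two randomly drawn domains in dimension $d$ can suffice statistically while every efficient learner needs $d^{1-o(1)}$ of them, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

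## 1 Introduction

Prediction models are often trained at a few sites and then used at many others. A diagnostic model built from the records of two hospitals may have small and equal error rates for men and women in both, and lose both properties at a third. Domain generalization asks for a model that keeps its guarantees in a *target* domain from which no data are available.

The standard remedy is an invariant representation. Pham, Zhang and Zhang (2023) showed that fairness and accuracy transfer when a representation $Z$ has the same distribution across domains given the label $Y$ and the sensitive attribute $A$. Their result on perfect transfer covers mixtures of the source domains and takes the representation as given. Their training procedure has no guarantee of finding one.

Guarantees are scarce even for linear representations. Invariant risk minimization needs a number of domains linear in the spurious dimension (Arjovsky et al., 2019; Rosenfeld et al., 2021). Two domains suffice when invariant and spurious features are conditionally independent (Chen et al., 2022; Wang et al., 2022). That assumption excludes, for example, an imaging artifact that depends on anatomy in a scanner-specific way. Hardness is known for a related variable-selection problem (Gu et al., 2025) and under a black-box hypothesis (Zhou et al., 2026). These results do not locate the boundary between the easy and the hard cases. Appendix A gives more detail.

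In this paper, we locate that boundary. Let $r$ be the number of invariant features, and let $k$ be the number of spurious directions whose covariance with them changes across the sources. In the worst case, **each of these $k$ directions costs an efficient learner one invariant feature, and no more.** Our contributions are as follows.

- We give a polynomial-time algorithm that recovers at least $r-k$ invariant features, and generically all $r$ when $k<r$ (Thm. 1, Cor. 1.1). It assumes neither independence nor Gaussianity. The earlier two-domain guarantees are the case $k=0$.
- We prove a matching computational lower bound (Thm. 2).
- We determine the optimal polynomial-time error under equalized odds in a Gaussian model (Thm. 3). The lower bound covers all efficient classifiers, including nonlinear ones.
- We show that efficiency can raise the number of random source domains needed from $2$ to $d^{1-o(1)}$, and that this exponent is optimal (Thm. 4).
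- We give a matrix iteration that approaches the optimal representation loss from finite samples (Thm. 5).

## 2 Problem Formulation

**Notations.** The features are $X\in\mathbb R^d$, which may be the output of any fixed feature map. The label is $Y\in\{\pm1\}$, the sensitive attribute is $A\in\{0,1\}$, and a pair $(y,a)$ is a *cell*. A domain $D$ specifies the law of $X$ in each cell, with mean $\mu_D^{y,a}$ and covariance $\Sigma_D^{y,a}$. We write $\Pi_W$ for the orthogonal projection onto $W$, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function. Quadratic forms are identified with symmetric matrices.

**Error metric.** A classifier $f(X,A)\in\{\pm1\}$ may be randomized. Its error in a cell is $e_D^{y,a}(f)=P_D(f\ne y\mid y,a)$. Its balanced error is $\mathrm{Err}_D(f)=\frac14\sum_{y,a}e_D^{y,a}(f)$.

**Unfairness metric.** We measure the violation of equalized odds (Hardt et al., 2016) as in Theorem 3 of Pham et al. (2023):
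$$\mathrm{EO}_D(f)=\sum_y\big|e_D^{y,0}(f)-e_D^{y,1}(f)\big|.$$

**Problem setup.** The learner sees sources $D_1,\dots,D_N$ and is evaluated on an unseen target $T$.

**Assumption 1 (Invariance).** There is an unknown subspace $V$ of dimension $r\ge1$ such that the law of $\Pi_VX$ in each cell is the same in all source and target domains.

This covers every invertible linear mixture of $r$ invariant and $d-r$ spurious features. The spurious features may depend on the invariant ones, on $Y$ and on $A$, in a different way in every domain.

The *shift matrices* $M_1,\dots,M_m$ are the matrices
$$\Sigma_{D_i}^{y,a}-\Sigma_{D_1}^{y,a}\qquad\text{and}\qquad(\mu_{D_i}^{y,a}-\mu_{D_1}^{y,a})(\mu_{D_i}^{y,a}-\mu_{D_1}^{y,a})^\top$$
over all $i\ge2$ and all cells. A subspace $W$ is *matched* if $\Pi_WM_j\Pi_W=0$ for all $j$. Equivalently, the conditional means and covariances of $\Pi_WX$ agree across the sources. In particular, $V$ is matched.

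**Assumption 2 (Informative sources).** No matched subspace has dimension greater than $r$.

For Gaussian sources this assumption is necessary. If a larger matched $W$ exists, every $r$-dimensional subspace of $W$ is a candidate for $V$, and no nonzero vector lies in all candidates. We say that the sources *determine* $V$ if $V$ is the only matched subspace of dimension at least $r$. Our algorithms need only Assumption 2, while our lower bounds hold even when the sources determine $V$.

**Computational model.** Except in Thm. 5, the learner knows the source moments, as in Rosenfeld et al. (2021) and Chen et al. (2022). The shift matrices are rational and given exactly. Other real quantities, such as Gaussian samples, are handled to polynomially many bits, and we ignore the resulting exponentially small errors. An *efficient* learner runs in randomized polynomial time, and any classifier it outputs can be evaluated in polynomial time.

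## 3 Theoretical Results

We first determine how much of $V$ can be recovered, and then draw the consequences for fairness and accuracy. Proofs are in Appendix C.

**Coupling measure.** For a subspace $W$, define its neighborhood and its deficiency by
$$\Gamma(W)=M_1W+\dots+M_mW,\qquad \operatorname{def}(W)=\dim W-\dim\Gamma(W).$$
The *coupling number* is $\dim\Gamma(V)$. The space $\Gamma(V)\subseteq V^\perp$ is spanned by the changes in $\operatorname{Cov}(X,v^\top X\mid y,a)$ across the sources, for $v\in V$. The coupling number is therefore at most $d-r$, and it is zero under conditional independence.

There is a unique smallest subspace $U$ of maximum deficiency, and it can be computed in polynomial time (Lemma 6). Its definition involves neither $V$ nor $r$.

**Theorem 1 (Upper bound: representation).** *Suppose Assumptions 1 and 2 hold and the coupling number is at most $k$. Then*
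$$U\subseteq V\qquad\text{and}\qquad\dim U\ge r-k.$$
*Consequently, every classifier that depends on $X$ only through $\Pi_UX$ has the same error and the same unfairness in all source and target domains.*

The target need not be a mixture of the sources or be close to them, and the number of spurious features is unrestricted. When $k=0$, $V$ is simply the common kernel of the $M_j$. That kernel can be zero already for $k=1$, if there are many sources.

**Corollary 1.1.** *Fix $V$ and $\Gamma(V)$, with $\dim\Gamma(V)<r$. For almost every value of the restrictions $V\to\Gamma(V)$ of two covariance shift matrices, Assumption 2 implies $U=V$.*

We measure an estimate $\widehat U$ by $\operatorname{loss}(\widehat U)=\|\Pi_{\widehat U}-\Pi_V\|_F^2$. If $\widehat U\subseteq V$, this is the number of invariant features missed. Thm. 1 gives $\operatorname{loss}(U)\le\min(k,r)$, and this cannot be improved.

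**Theorem 2 (Lower bound: representation).** *Fix a rational $\kappa>0$ and $\varepsilon>0$, and let $k=\lfloor\kappa r\rfloor$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner achieves*
$$\operatorname{loss}(\widehat U)\le\min(k,r)-r^{\varepsilon}$$
*with probability $2/3$ on all instances with large $r$ and coupling number at most $k$. This holds even for $d=r+k$ and two Gaussian sources that determine $V$ and have covariances between $\frac12I$ and $\frac32I$.*

The hard instances are statistically easy: polynomially many samples identify $V$ to any inverse-polynomial accuracy (Lemma 8).

**From features to predictions.** The cost of missing features depends on where the signal lies. We consider a signal spread evenly over $V$. Fix signal strengths $0<\Delta_0\le\Delta_1$ for the two groups. In the *diffuse Gaussian model*, every domain has
$$X\mid y,a\ \sim\ \mathcal N\big(y\Delta_a\xi+h_D^{y,a},\ \Sigma_D^{y,a}\big),\qquad h_D^{y,a}\in V^\perp,\qquad\Pi_V\Sigma_D^{y,a}\Pi_V=\Pi_V.$$
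The subspace $V$ and the parameters $h,\Sigma$ of the sources are fixed arbitrarily, subject to Assumption 2. The signal direction is then drawn as $\xi\sim\mathcal N(0,\Pi_V/r)$.

**Theorem 3 (Optimal transfer of accuracy and fairness).** *Fix a rational $\kappa>0$ and put $\rho=\max(1-\kappa,0)$. Consider the diffuse Gaussian model with coupling number at most $\kappa r$, as $r\to\infty$. Probabilities are over $\xi$ and the learner's coins.*

1. ***(Upper bound)*** *With probability $1-o(1)$, an efficient learner outputs $f$ such that, in every target $T$,*
$$\mathrm{EO}_T(f)=0\qquad\text{and}\qquad\mathrm{Err}_T(f)\le\Phi(-\Delta_0\sqrt\rho)+o(1).$$
2. ***(Lower bound)*** *Let $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner guarantees with probability $2/3$ that, in every target $T$,*
$$\mathrm{Err}_T(f)+\tfrac14\mathrm{EO}_T(f)\le\Phi(-\Delta_0\sqrt\rho)-\varepsilon.$$
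*This holds even for two sources that determine $V$. In that case, a learner with unlimited computation attains $\mathrm{EO}_T=0$ and $\mathrm{Err}_T=\Phi(-\Delta_0)+o(1)$.*

For example, take $\Delta_0=3$. Unlimited computation gives a perfectly fair classifier with error $0.13\%$. The best guarantee of an efficient fair learner is $6.7\%$ at $\kappa=3/4$, and $50\%$ at $\kappa=1$.

**Random domains.** The difficulty does not come from an adversarial choice of target. Suppose that the sources and the target are drawn independently from one distribution over domains (Blanchard et al., 2011). Call this distribution *$\Delta$-easy* if:

- its domains are Gaussian and satisfy Assumption 1;
- two random domains determine $V$ with probability at least $0.99$;
- some unit vector $v\in V$ has $v^\top X\mid y,a\sim\mathcal N(y\Delta',1)$ with $\Delta'\ge\Delta$.

With unlimited computation, two sources then suffice for zero unfairness and error at most $\Phi(-\Delta)$.

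**Theorem 4 (Number of source domains).** *Fix $\Delta>0$ and $\varepsilon\in(0,\frac12)$.*

1. ***(Lower bound)*** *Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no efficient learner with $N=\lfloor d^{1-\varepsilon}\rfloor$ sources achieves $\mathbb E\,\mathrm{Err}_T(f)\le\frac12-\varepsilon$ for all $\Delta$-easy distributions of large dimension $d$.*
2. ***(Upper bound)*** *With $N$ sources, a convex program achieves $\mathbb E\,\mathrm{Err}_T(f)\le\Phi(-\Delta)+\frac d{N+1}$, and $\mathbb E\,\mathrm{EO}_T(f)$ is at most twice this bound.*

Thus a nearly linear demand for domains, first observed for invariant risk minimization, applies in the worst case to every efficient method.

## 4 Proposed Algorithm

The learner behind Thm. 3 has two stages.

***Stage 1: learning the representation.*** Form the shift matrices, compute $U$, and set $Z=\Pi_UX$.

***Stage 2: learning a fair classifier.*** Fit a fair classifier to $(Z,A,Y)$ in any source. By Thm. 1, its error and unfairness carry over to the target. In the diffuse Gaussian model, let $u$ be the unit vector along $\Pi_U\mu_{D_1}^{1,0}$, and use
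$$f(x,a)=\operatorname{sign}\Big(\tfrac{\Delta_0}{\Delta_a}\,u^\top x+\sqrt{1-\tfrac{\Delta_0^2}{\Delta_a^2}}\;\eta\Big),\qquad\eta\sim\mathcal N(0,1).\tag{1}$$
If $\Pi_U\mu_{D_1}^{1,0}=0$, predict by a fair coin.

**Stage 1 from finite samples.** Deficiency is a discontinuous function of the shift matrices, so estimates cannot be substituted directly. We use the following iteration instead.

> **Algorithm 1: Invariant features from estimated moments**
>
> **Input:** symmetric estimates $\widehat M_1,\dots,\widehat M_m$ and a parameter $\lambda$.
>
> 1. Set $\widehat G\leftarrow I$.
> 2. Repeat $\lceil\lambda^2\rceil$ times: $\widehat G\leftarrow\big(I+\lambda\sum_j\widehat M_j\widehat G\widehat M_j\big)^{-1}$.
> 3. Take an orthonormal eigenbasis of $\widehat G$. Keep each vector independently, with probability equal to its eigenvalue.
>
> **Output:** the span $\widehat U$ of the kept vectors.

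Rescale so that $\sum_jM_j^2\preceq I$. The sources have *margin* $\gamma\in(0,1]$ if every subspace of dimension $r+1$ contains a unit vector $x$ with $|x^\top M_jx|>\gamma$ for some $j$. By compactness, Assumption 2 is equivalent to having some positive margin.

**Theorem 5 (Upper bound: estimated moments).** *Suppose Assumption 1 holds, the coupling number is at most $k$, and the margin is $\gamma$. For $\varepsilon\in(0,1)$, let*
$$\theta=\frac{\varepsilon\gamma^2r}{200d},\qquad n=\lceil8/\varepsilon\rceil,\qquad\lambda\ge\theta^{-3^{n+1}}.$$
*If $\sum_j\|\widehat M_j-M_j\|^2\le\lambda^{-6}$, then Algorithm 1 satisfies*
$$\mathbb E\operatorname{loss}(\widehat U)\le\min(k,r)+\varepsilon r.$$

**Remark 1 (Cost and optimality).** For fixed $\varepsilon$, one can take $\lambda$ polynomial in $d/(r\gamma)$. Suppose the rescaled data have bounded means and bounded sub-Gaussian norm. Then $O(m\lambda^6(d+\log m))$ samples per source and cell give the required accuracy with high probability (Vershynin, 2018, Sec. 4.7). For fixed $\varepsilon,\gamma,N$ and $d/r$, this is $O(d)$ samples and a constant number of matrix inversions. The instances of Thm. 2 have margin $1/7$, so the term $\min(k,r)$ is optimal here as well.

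## 5 Conclusion

We determined how many invariant features an efficient learner can guarantee to recover when they are coupled to spurious ones. We also computed the resulting cost in accuracy under equalized odds. The threshold is at $k=r$. Below it, a nonzero invariant representation can always be found. From it onward, no efficient learner can guarantee a constant advantage over chance, even when two domains determine the answer.

The algorithms concern linear representations of fixed features, and the lower bounds are worst-case. Exact transfer uses exact moments. With estimated moments we control only the representation loss, with constants that grow doubly exponentially in $1/\varepsilon$. We leave open whether a fully polynomial finite-sample guarantee exists.

## A Related Works

**Domain generalization and fairness.** Pham et al. (2023) bound target error and unfairness by Jensen–Shannon distances, and identify invariance of $P(Z\mid Y,A)$ as a sufficient condition for transferring equalized odds. Dwork et al. (2025) characterize the number of random domains needed when computation is unrestricted. Thm. 4 shows that an efficient learner can need far more domains than an unrestricted one.

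**Comparison with existing algorithms.** Chen et al. (2022) prove that iterative feature matching needs logarithmically many domains, and also give a constant-domain algorithm. Wang et al. (2022) give a spectral method for two domains. Both assume block-diagonal latent covariances, so $k=0$.

Finding a matched subspace is also the goal of stationary subspace analysis (von Bünau et al., 2009), which allows coupling but uses nonconvex optimization. The eigenvalue method of Hara et al. (2012) is guaranteed for constant cross-covariance, again $k=0$. The algebraic method of Király et al. (2012) uses enough generic distributions to span all quadrics that vanish on $V$. Király and Larsen (2013) study identifiability.

**Comparison with existing lower bounds.** Gu et al. (2025) prove that finding a subset of variables with invariant regression coefficients is NP-hard, even when the subset is identifiable. Like us, they use unique satisfiability for this purpose. Zhou et al. (2026) obtain hardness of subspace recovery from a black-box sparse-recovery hypothesis. Our bounds concern arbitrary subspaces and classifiers, rest on standard worst-case assumptions, and are matched by algorithms.

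**Origins of the techniques.**

- Maximum deficiency determines the noncommutative rank, which is computable in polynomial time (Garg et al., 2016; Ivanyos et al., 2018; Franks et al., 2023). We use this as a black box.
- Bei et al. (2019) develop the analogy between independent sets and isotropic spaces of alternating forms, including a connection to noncommutative rank.
- Thm. 1 is a subspace analogue of persistence theorems for independent sets (Nemhauser and Trotter, 1975; Butenko and Trukhanov, 2007; Levit and Mandrescu, 2012). Its exchange argument follows that tradition.
- The equation iterated in Algorithm 1 is that of Helton et al. (2007). Hoffmann et al. (2023) use it to compute noncommutative rank. What we add is that its solution concentrates on $V$.
- Over finite fields, recovering a subspace on which given quadrics vanish is the key-recovery problem for oil-and-vinegar signatures. The balanced case was broken by Kipnis and Shamir (1998), and the sufficiently unbalanced case is conjectured to be hard (Kipnis et al., 1999). Our threshold is a proved worst-case counterpart over the reals.

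## B Lemmas

### B.1 Lemma for proving Theorem 1

We have $\Gamma(W+W')=\Gamma(W)+\Gamma(W')$ and $\Gamma(W\cap W')\subseteq\Gamma(W)\cap\Gamma(W')$. Hence
$$\operatorname{def}(W+W')+\operatorname{def}(W\cap W')\ge\operatorname{def}(W)+\operatorname{def}(W').$$
The maximizers of $\operatorname{def}$ are therefore closed under intersection, and one of them, $U$, is contained in all the others.

**Lemma 6 (Franks et al., 2023, Thm. 3.15).** *Given rational square matrices $M_1,\dots,M_m$, the smallest subspace of maximum deficiency can be computed in deterministic polynomial time.*

Their theorem is stated over $\mathbb C$. By uniqueness, the smallest complex maximizer is fixed by every automorphism of $\mathbb C$, so it is defined over $\mathbb Q$. Complexification preserves deficiency, so its real points form $U$.

### B.2 Lemmas for proving Theorems 2–4

Call a Boolean circuit $\varphi$ *unique* if it has exactly one satisfying assignment. Let $b(\varphi)\in\{\pm1\}$ be the first bit of that assignment.

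**Lemma 7 (Valiant and Vazirani, 1986).** *If $b(\varphi)$ can be computed on all unique circuits in randomized polynomial time, then $\mathsf{NP}\subseteq\mathsf{BPP}$. If it can be computed by polynomial-size circuits, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

This form follows from the usual one because reordering the inputs yields the whole assignment, which can then be checked.

**The encoding.** A *system* consists of variables with values in $\{\pm1\}$ and a list of constraints. A constraint $c$ names $\ell_c\ge1$ distinct variables $v(c,1),\dots,v(c,\ell_c)$ and requires a polynomial $p_c$ in them to vanish. Each $p_c$ has degree at most two and integer coefficients of absolute value at most two. It may be the zero polynomial.

A circuit whose gates have two distinct input wires gives a system, with one variable per wire, one constraint per gate, and one constraint for the output. Here $\ell_c\le3$, and solutions correspond bijectively to satisfying assignments.

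Give each variable and each constraint its own block of coordinates $(x_i,z_i)\in\mathbb R\times\mathbb R^{\ell_i}$, for $i=1,\dots,n$, with $\ell_i=1$ for variables. Add a block $z_0\in\mathbb R^{s_0}$ and a block $F=\mathbb R^{r_0}$. Let $d$ be the total dimension and $r=r_0+n$. Put $q_0=|z_0|^2$ and $q_i=|z_i|^2-\ell_ix_i^2$ for $i\ge1$. Define
$$Q_0=\sum_{i=0}^nq_i,\qquad Q_1=\sum_{i=0}^ni\,q_i,\qquad Q_2=\sum_{i=0}^ni^2q_i,$$
$$Q_3=\sum_c\Big[x_c^2\,p_c(z_c/x_c)+\sum_{l=1}^{\ell_c}\big(z_{c,l}\,x_{v(c,l)}-x_c\,z_{v(c,l)}\big)\Big].$$
For an assignment $t$, let $t_i$ list the values of the variables belonging to block $i$. Let $V_t$ be the span of $F$ and the $n$ vectors $(1,t_i)$, each placed in its own block.

**Lemma 8.**

1. *Every subspace of dimension greater than $r$ contains a unit vector $w$ with $Q_0(w)=1$.*
2. *The $r$-dimensional subspaces on which $Q_0,\dots,Q_3$ vanish are exactly the $V_t$ with $t$ a solution.*
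3. *There is an absolute constant $C$ with the following property. Suppose $\dim W=r$ and $|Q_j(w)|\le\delta|w|^2$ for all $w\in W$ and all $j$, where $d^C\sqrt\delta\le1$. Then $\|\Pi_W-\Pi_{V_t}\|_F\le d^C\sqrt\delta$ for some solution $t$.*

### B.3 Lemmas for proving Theorem 5

Assume the hypotheses of Thm. 5, and let $\Psi(G)=\sum_jM_jGM_j$.

**Lemma 9.** *The equation $G=(I+\lambda\Psi(G))^{-1}$ has a unique solution with $0\prec G\preceq I$. The final iterate of Algorithm 1 satisfies $e^{-4/\lambda}G\preceq\widehat G\preceq e^{4/\lambda}G$.*

Let $H=G^{-1}$. Write matrices in blocks, with index $1$ for $V$ and index $2$ for $V^\perp$, and set
$$K=(H_{11})^{-1},\qquad S=G_{22},\qquad B_j=(M_j)_{12}.$$
Take orthonormal eigenbases with $Kv_p=\alpha_pv_p$ and $Sz_i=\sigma_iz_i$, and define the weights
$$\omega_{pi}=\lambda\,\alpha_p\sigma_i\sum_j(v_p^\top B_jz_i)^2.$$
The next lemma says that these weights form a fractional matching. The one after it is an approximate form of the exchange argument for Thm. 1.

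**Lemma 10.** *We have $\sum_i\omega_{pi}=1-\alpha_p$ and $\sum_p\omega_{pi}\le1-\sigma_i$. Moreover, $\operatorname{tr}G_{11}\ge r-k$.*

**Lemma 11.** *If $0<\tau\le1$ and $\beta=25/(\gamma^2\tau^2\lambda)\le1$, then $\#\{i:\sigma_i\ge\tau\}\le\#\{p:\alpha_p\le\beta\}$.*

## C Proofs

### C.1 Proofs of Theorems

**Proof of Theorem 1.** Put $U'=\Gamma(U)^\perp$. The $M_j$ are symmetric, so $\Gamma(U')\subseteq U^\perp$ and
$$\operatorname{def}(U')\ge(d-\dim\Gamma(U))-(d-\dim U)=\operatorname{def}(U).$$
Thus $U'$ is a maximizer, and $U\subseteq U'$. This says that $U$ is matched.

Now consider $V'=U+(V\cap U')$. It is matched, because $U$ and $V$ are matched and $u^\top M_jw=0$ for $u\in U$ and $w\in U'$. Since $U\subseteq U'$,
$$\dim V'=\dim U+\dim(V\cap U')-\dim(U\cap V).$$
The space $V\cap U'$ is the orthogonal complement of $\Pi_V\Gamma(U)$ in $V$. Also, $\Pi_V$ annihilates the subspace $\Gamma(U\cap V)$ of $\Gamma(U)$. Hence
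$$\dim(V\cap U')\ge r-\dim\Gamma(U)+\dim\Gamma(U\cap V).$$
Combining the last two displays gives
$$\dim V'\ge r+\operatorname{def}(U)-\operatorname{def}(U\cap V).$$
By Assumption 2, $\dim V'\le r$. So $U\cap V$ is also a maximizer, and minimality gives $U\subseteq V$. Furthermore,
$$\dim U\ge\operatorname{def}(U)\ge\operatorname{def}(V)\ge r-k.$$
Finally, $\Pi_UX$ is a function of $\Pi_VX$, so its law in each cell is the same in all domains. ∎

**Proof of Corollary 1.1.** Let $k=\dim\Gamma(V)$. Call a pair of linear maps $R_1,R_2:\mathbb C^r\to\mathbb C^k$ *bad* if there are subspaces $W\subsetneq\mathbb C^r$ and $W'\subseteq\mathbb C^k$ with
$$R_1W+R_2W\subseteq W',\qquad\dim W-\dim W'\ge r-k.$$
If $U\ne V$, the two restrictions form a bad pair, as witnessed by the complexifications of $U$ and $\Gamma(U)$. The bad pairs form a Zariski-closed set, because Grassmannians are projective. It therefore suffices to exhibit one pair that is not bad.

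Take $R_1v=(v_1,\dots,v_k)$ and $R_2v=(v_2,\dots,v_{k+1})$, and suppose $W$ is proper and $R_1W+R_2W\subseteq W'$. If $W'=\mathbb C^k$, then $\dim W-\dim W'<r-k$. Otherwise, view the annihilator of $W'$ as a nonzero space $L$ of polynomials in $s$ of degree less than $k$. Then $L+sL$ annihilates $W$. Considering top degrees gives $\dim(L+sL)\ge\dim L+1$. So $\dim W\le r-(k-\dim W')-1$, and the pair is not bad. ∎

**Proof of Theorem 2.** Let $\varphi$ be a unique circuit and $b=b(\varphi)$. Suppose its system has $n_0$ blocks, of total dimension $g$. Choose a large $r$, polynomial in $g$, with $r^\varepsilon>g$ and $L=\min(r,k)-g>0$.

Add $L$ constraints, each naming only the first input and having the zero polynomial. Apply the encoding with
$$r_0=r-L-n_0\ge0,\qquad s_0=k-L-(g-n_0)\ge0.$$
Then $d=r+k$. Let $E_\pm$ be the span of the vectors $(1,\pm1)$ in the $L$ new blocks, so that $E_+\perp E_-$. The unique solution gives
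$$V=F\oplus V_0\oplus E_b,$$
where $V_0$ lies in the blocks of the circuit and has dimension $n_0$.

Let $M_0=Q_0/6$. For $j=1,2,3$, let $M_j$ be $Q_j$ divided by a polynomially large integer, chosen so that all four matrices have norm at most $\frac12$. Number the cells $0,\dots,3$. In cell $j$, the two sources are $\mathcal N(0,I)$ and $\mathcal N(0,I+M_j)$. They can be written down without knowing the solution.

By Lemma 8, these sources determine $V$ and have margin $1/7$. The coupling number is at most $d-r=k$.

Put $J=\Pi_{E_+}-\Pi_{E_-}$. Then $2\Pi_V-I\preceq\Pi_{F\oplus V_0}+bJ$, and $\dim(F\oplus V_0)=r-L$. So every subspace $\widehat U$ satisfies
$$\operatorname{loss}(\widehat U)=r-\operatorname{tr}\big(\Pi_{\widehat U}(2\Pi_V-I)\big)\ge L-b\operatorname{tr}(\Pi_{\widehat U}J).$$
If $\operatorname{loss}(\widehat U)\le\min(k,r)-r^\varepsilon<L$, then $b$ is the sign of $\operatorname{tr}(\Pi_{\widehat U}J)$. Lemma 7 completes the proof. ∎

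**Proof of Theorem 3.** *Upper bound.* Since $U\subseteq V$, we have $\Pi_U\mu_{D_1}^{1,0}=\Delta_0\Pi_U\xi$. In every domain and every cell, the score in Eq. (1) has law $\mathcal N(y\Delta_0|\Pi_U\xi|,1)$. All cell errors therefore equal $\Phi(-\Delta_0|\Pi_U\xi|)$, and the unfairness is zero.

The shift matrices do not depend on $\xi$, so neither does $U$. Thus $|\Pi_U\xi|^2$ has mean $\dim U/r\ge\rho$ and variance at most $2/r$. Chebyshev's inequality gives the claim. Using $V$ in place of $U$ gives the claim about unlimited computation.

*Lower bound.* Use the covariances from the proof of Thm. 2, with $r\ge g^2$. Draw $\zeta\sim\mathcal N(0,I_d/r)$, and give both sources the cell means $y\Delta_a\zeta$. Conditionally on $\Pi_{V^\perp}\zeta$, this is the diffuse Gaussian model with $\xi=\Pi_V\zeta$. Run the supposed learner to obtain $f$.

Define domains $T,T_+,T_-$ with identity covariances and the following cell means:
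$$T:\ y\Delta_a(\Pi_F+\Pi_{V_0}+bJ)\zeta,\qquad\qquad T_\pm:\ y\Delta_a(\Pi_F\pm J)\zeta.$$
The domain $T$ is a valid target, since its means project to $y\Delta_a\xi$ on $V$. The domains $T_\pm$ can be sampled without knowing the solution.

With probability $1-o(1)$, we have $|\Pi_F\zeta|^2=\rho+o(1)$ and $|\Pi_{V_0}\zeta|=o(1)$. In that event, $T$ and $T_b$ are within total variation distance $o(1)$ in each cell.

Let $\bar e_D=\frac12(e_D^{1,0}+e_D^{-1,0})$ be the error of $f$ in group $0$. The definitions give $\bar e_D\le\mathrm{Err}_D+\frac14\mathrm{EO}_D$. When the learner succeeds, it follows that
$$\bar e_{T_b}\le\Phi(-\Delta_0\sqrt\rho)-\varepsilon+o(1).$$
Now consider group $0$ in the equal mixture of $T_+$ and $T_-$. The coordinates outside $F$ are independent of the pair $(Y,\Pi_FX)$. The Bayes error is therefore that of the block $F$ alone, and
$$\tfrac12(\bar e_{T_+}+\bar e_{T_-})\ge\Phi(-\Delta_0|\Pi_F\zeta|)=\Phi(-\Delta_0\sqrt\rho)+o(1).$$
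Hence $\bar e_{T_{-b}}-\bar e_{T_b}\ge2\varepsilon-o(1)$. Estimating these two errors by sampling reveals $b$, with overall probability at least $0.6$. Repetition and Lemma 7 complete the proof. ∎

**Proof of Theorem 4.** *Lower bound.* Fix a circuit format, meaning a number of inputs and a number of gates. Let $g$ be the total block dimension of such a circuit. Take a large integer $L\ge\max\{100,(8g/\varepsilon)^{1/\varepsilon}\}$, polynomial in $g$.

Given unique circuits $\varphi_1,\dots,\varphi_L$ of this format, put $b_i=b(\varphi_i)$. Take the disjoint union of their systems. Add one constraint, with the zero polynomial, that names the $L$ first inputs. Encode this system with $r_0=s_0=0$, and let $V$ be the subspace of its solution. Then $d=Lg+L+1\le2gL$, so $N\le\varepsilon L/4$.

Let $e_1,\dots,e_L$ be the unit vectors of the $z$-coordinates in the added block. Within that block, $V$ is spanned by $v=(1,b_1,\dots,b_L)/\sqrt{L+1}$. Divide each $Q_j$ by a polynomially large integer to obtain $M_j$ with $\|M_j\|_F\le\varepsilon/4$, and let $R=\lceil\Delta\sqrt{L+1}\rceil$. In cell number $j$, with label $y$, domain $i$ has the law
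$$\mathcal N\big(yRb_ie_i,\ I+\tfrac iLM_j\big).$$
Its mean projects to $yRv/\sqrt{L+1}$ on $V$, and its covariance restricts to the identity on $V$. By Lemma 8, any two distinct domains determine $V$. So the uniform distribution on these $L$ domains is $\Delta$-easy.

Suppose a learner as in the statement exists. Draw $N$ source indices and a target index $i^*$, and run the learner to obtain $f$. Draw a uniform sign $s$, a uniform group $a$, and $X\sim\mathcal N(sRe_{i^*},I)$. Guess that $b_{i^*}=s\,f(X,a)$.

The guess is correct exactly when $f(X,a)$ equals the uniform label $y=sb_{i^*}$. For $\|E\|\le\frac12$, we have $\mathrm{KL}(\mathcal N(0,I+E)\,\|\,\mathcal N(0,I))\le\frac12\|E\|_F^2$. By Pinsker's inequality, replacing the target covariance by $I$ changes the success probability by at most $\varepsilon/8$. Therefore
$$P(\text{the guess is correct and }i^*\text{ is not a source index})\ge\tfrac12+\varepsilon-\tfrac\varepsilon8-\tfrac\varepsilon4\ge\tfrac12+\tfrac\varepsilon2.$$

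Now let $\nu$ be any distribution on unique circuits of the format, and draw the $\varphi_i$ independently from $\nu$. By averaging, we can fix all indices, all coins, and all $\varphi_i$ with $i\ne i^*$, while preserving this bound over $\varphi_{i^*}\sim\nu$. The fixed $i^*$ is then not a source index.

The learner's input depends only on the descriptions of the circuits and on the bits $b_i$ with $i\ne i^*$. Hard-wiring those bits gives a Boolean circuit that predicts $b(\varphi)$ under $\nu$ with probability at least $\frac12+\frac\varepsilon2$. Its size is bounded by a polynomial in $g$ that does not depend on $\nu$.

By the minimax theorem, some distribution over Boolean circuits of this size has the same success probability on every unique $\varphi$ of the format. There are at most $2^{\mathrm{poly}(g)}$ such $\varphi$. By Hoeffding's inequality and a union bound, the majority of some polynomial number of these circuits is correct on all of them. Lemma 7 gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.

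*Upper bound.* This is the scenario argument of Calafiore and Campi (2005). Minimize $|w|^2$ subject to
$$y\,w^\top\mu_D^{y,a}\ge\Delta,\qquad w^\top\Sigma_D^{y,a}w\le1$$
for all sources $D$ and all cells, and output $\operatorname{sign}(w^\top x)$. The vector $v$ is feasible. In any domain whose constraints $w$ satisfies, every cell error is at most $\Phi(-\Delta)$.

Consider the same program on the $N+1$ domains that include the target. Apply Helly's theorem to their feasible sets and the open ball of better objective values. It shows that some set of at most $d$ domains already forces the optimal value, and hence, by strict convexity, the optimizer. By exchangeability, removing the target changes the optimizer with probability at most $d/(N+1)$. Otherwise, $w$ satisfies the constraints of the target. Both bounds follow. ∎

**Proof of Theorem 5.** The main step is to show that $\operatorname{tr}S\le\varepsilon r/2$. Let $\tau_t=\theta^{3^t}$. For $0\le t\le n$, put
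$$\beta_t=\frac{25}{\gamma^2\tau_t^2\lambda},\qquad a_t=\#\{p:\alpha_p\le\beta_t\},\qquad s_t=\#\{i:\sigma_i\ge\tau_t\}.$$
Since $1/\lambda\le\tau_{t+1}=\tau_t^3$, we have
$$\beta_t\le\lambda\beta_t\tau_{t+1}=25\tau_t/\gamma^2\le\varepsilon/8.\tag{2}$$
Lemma 11 therefore gives $s_t\le a_t\le r$.

Sum the weights $\omega_{pi}$ over the $a_t$ rows with $\alpha_p\le\beta_t$. By Lemma 10, the total is at least $a_t(1-\beta_t)$. We bound it from above in two parts.

- By Lemma 10, the columns with $\sigma_i\ge\tau_{t+1}$ contribute at most the sum of their values $1-\sigma_i$. This is at most $s_{t+1}-\operatorname{tr}S+d\tau_{t+1}$.
- The other columns contribute at most $\lambda\beta_t\tau_{t+1}$ per row, because $\sum_j|B_j^\top v_p|^2\le1$.

Using Eq. (2) and $d\tau_{t+1}\le\varepsilon r/200$, we obtain
$$s_t\le a_t\le s_{t+1}-\operatorname{tr}S+\varepsilon r\big(\tfrac14+\tfrac1{200}\big).$$
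Summing over $t=0,\dots,n-1$ and using $s_n\le r$ gives
$$\operatorname{tr}S\le\frac rn+\varepsilon r\big(\tfrac14+\tfrac1{200}\big)\le\frac{\varepsilon r}2.$$

Step 3 of the algorithm gives $\mathbb E\,\Pi_{\widehat U}=\widehat G$. By Lemmas 9 and 10,
$$\mathbb E\operatorname{loss}(\widehat U)=r-\operatorname{tr}\widehat G_{11}+\operatorname{tr}\widehat G_{22}\le r-e^{-4/\lambda}\max(r-k,0)+e^{4/\lambda}\frac{\varepsilon r}2.$$
Since $\lambda\ge200/\varepsilon$, this is at most $\min(k,r)+\varepsilon r$. ∎

### C.2 Proofs of Lemmas

**Proof of Lemma 8.** Write a vector as $w=(w_F,x,z)$.

*Part 1.* The subspace $\{w_F=0,\ x=0\}$ has codimension $r$, and $Q_0(w)=|w|^2$ on it.

*Part 2.* Suppose the four forms vanish on an $r$-dimensional space $W$. By the previous observation, $w\mapsto(w_F,x)$ is injective on $W$, and hence bijective. A vector in $W$ with $x=0$ has $|z|^2=Q_0(w)=0$. It follows that $F\subseteq W$.

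Let $w_i\in W$ be the vector with $w_F=0$ and with $x$ equal to the $i$-th unit vector. Then
$$0=(Q_2-2iQ_1+i^2Q_0)(w_i)=\sum_{j\ne i}(j-i)^2|z_j|^2.$$
So $w_i$ is supported in block $i$. There it equals $(1,t_i)$ for a real vector $t_i$, and $Q_0(w_i)=0$ gives $|t_i|^2=\ell_i$. In particular, $t_i=\pm1$ in each variable block. Finally, for real coefficients $a_i$,
$$Q_3\Big(\sum_ia_iw_i\Big)=\sum_ca_c^2\,p_c(t_c)+\sum_{c,l}a_ca_{v(c,l)}\big(t_{c,l}-t_{v(c,l)}\big).\tag{3}$$
The monomials in Eq. (3) are distinct. The expression therefore vanishes identically exactly when every constraint block copies its variables and satisfies its equation. Thus $W=V_t$ for a solution $t$.

Conversely, if $t$ is a solution, then every $q_i$ vanishes on $V_t$, and Eq. (3) shows that $Q_3$ does too.

*Part 3.* We repeat the argument with errors, taking $C$ large. On $W$ we have $|z|^2\le d|x|^2+\delta|w|^2$, so $|w|^2\le4d(|w_F|^2+|x|^2)$. The preimages of the coordinate vectors of $(w_F,x)$ therefore form a basis of $W$, with squared norms at most $4d$.

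The two identities used in Part 2 show that each basis vector is within $d^{O(1)}\sqrt\delta$ of its truncation to its own block. The forms have norm $d^{O(1)}$. So their bilinear values on the truncated vectors are at most $d^{O(1)}\sqrt\delta$ in absolute value.

By $Q_0$ and Eq. (3), each variable is within $d^{O(1)}\sqrt\delta$ of $\pm1$, each copy is equally close to its variable, and each $p_c$ is equally close to zero. At the rounded assignment $t$, each $p_c$ is an integer of absolute value less than one. So $t$ is a solution.

The basis of $W$ is now within $d^{O(1)}\sqrt\delta$ of an orthogonal basis of $V_t$ whose vectors have norm at least one. This gives the bound on the projections. ∎

**Proof of Lemma 9.** We use the Thompson metric
$$\vartheta(G,G')=\min\{s\ge0:e^{-s}G\preceq G'\preceq e^sG\}.$$
It is invariant under inversion, and the set $\{0\prec G\preceq I\}$ is complete for it. Both the exact and the estimated update map this set to itself. On it, $0\preceq\Psi(G)\preceq I$.

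If $G'\succeq e^{-s}G$, then
$$I+\lambda\Psi(G')\succeq I+e^{-s}\lambda\Psi(G)\succeq\frac{1+\lambda e^{-s}}{1+\lambda}\big(I+\lambda\Psi(G)\big).$$
By convexity of the exponential, the scalar factor is at least $e^{-s\lambda/(1+\lambda)}$. The exact update is therefore a contraction with factor $\lambda/(1+\lambda)$. It has a unique fixed point $G$, and $\vartheta(I,G)\le\log(1+\lambda)$.

Let $\mathbf M=[M_1\ \cdots\ M_m]$. Then $\Psi(G')=\mathbf M(I_m\otimes G')\mathbf M^\top$, with $\|\mathbf M\|\le1$ and $\|\widehat{\mathbf M}-\mathbf M\|\le\lambda^{-3}$. Using the estimates thus changes $I+\lambda\Psi(G')$ by at most $3\lambda^{-2}$ in norm. Both versions dominate $I$, so their Thompson distance is also at most $3\lambda^{-2}$. After $\lceil\lambda^2\rceil$ steps,
$$\vartheta(\widehat G,G)\le e^{-\lambda^2/(1+\lambda)}\log(1+\lambda)+\frac{3(1+\lambda)}{\lambda^2}\le\frac4\lambda,$$
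because $\lambda\ge200$. ∎

**Proof of Lemma 10.** Since $(M_j)_{11}=0$, the upper left block of $H=I+\lambda\Psi(G)$ reads
$$K^{-1}=I+\lambda\sum_jB_jSB_j^\top.$$
Evaluating this at $v_p$ and multiplying by $\alpha_p$ gives the row sums.

The Schur complement formula gives $K=G_{11}-G_{12}G_{22}^{-1}G_{21}$, so $G\succeq K\oplus0$. Put $C=\lambda\sum_jB_j^\top KB_j$. Then
$$H\succeq I+\lambda\Psi(K\oplus0)=I\oplus(I+C).$$
Inverting and taking the lower right block gives $S\preceq(I+C)^{-1}$, or equivalently $C\preceq S^{-1}-I$. Hence
$$\sum_p\omega_{pi}=\sigma_i\,z_i^\top Cz_i\le1-\sigma_i.$$

The total weight is $r-\operatorname{tr}K=\operatorname{tr}(S^{1/2}CS^{1/2})$. The matrix $S^{1/2}CS^{1/2}$ is at most $I$. Its rank is at most $k$, because the range of $C$ lies in $\Gamma(V)$. So $\operatorname{tr}G_{11}\ge\operatorname{tr}K\ge r-k$. ∎

**Proof of Lemma 11.** Define
$$W_1=\Big\{G\begin{pmatrix}0\\S^{-1}z\end{pmatrix}:z\in\operatorname{span}\{z_i:\sigma_i\ge\tau\}\Big\},\qquad W_2=\operatorname{span}\{v_p:\alpha_p>\beta\}\subseteq V.$$
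The vector $u\in W_1$ associated with $z$ satisfies $\Pi_{V^\perp}u=z$ and $u^\top Hu=z^\top S^{-1}z$. The sum $W_1+W_2$ is therefore direct, and has dimension
$$\#\{i:\sigma_i\ge\tau\}+r-\#\{p:\alpha_p\le\beta\}.$$
By the margin condition, it suffices to show that $|x^\top M_jx|\le\gamma$ for all $j$ and every unit vector $x=u+w$ with $u\in W_1$ and $w\in W_2$.

For such a vector, $|z|\le1$. Since $H\succeq I$, we get $|u|^2\le u^\top Hu\le1/\tau$. It follows that $|w|\le2/\sqrt\tau$ and
$$w^\top Hw=w^\top K^{-1}w\le\frac4{\tau\beta}.$$
For any vectors $a,b$, the Cauchy–Schwarz inequality and $\lambda M_jGM_j\preceq H$ give
$$(a^\top M_jb)^2\le(a^\top Ha)(b^\top M_jGM_jb)\le\frac{(a^\top Ha)(b^\top Hb)}\lambda.$$
Since $w^\top M_jw=0$ and $\beta\le1$, we conclude that
$$|x^\top M_jx|\le|u^\top M_ju|+2|u^\top M_jw|\le\frac1{\tau\sqrt\lambda}+\frac4{\tau\sqrt{\beta\lambda}}\le\frac5{\tau\sqrt{\beta\lambda}}=\gamma.\qquad∎$$
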